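# Exact Bias Removal in Closed Loop Identification from Repeated Runs of a Linear Gaussian Loop

Claude

*Autonomous unpublished manuscript*

***Abstract*—Impulse response estimates computed from closed loop data are biased because the regression omits distant lags and because the regressors depend on the noise. We show that both biases can be removed exactly. We consider a linear time invariant (LTI) plant with $m$ inputs and $p$ outputs that is run $N>m+p$ times from rest, for $T$ steps, under one unknown LTI controller. The noise and the unmeasured excitation are Gaussian and nondegenerate. No stability, order or decay assumption is made. We regress on all $T-1$ lags and prove that, given the residuals, the estimated closed loop response is exactly Gaussian and centered at the truth. For fixed $r$, and $T$ above a threshold independent of the system, this yields exactly unbiased estimates of the first $r$ Markov parameters of the plant, with error of order $((N-m-p)T)^{-1/2}$. It also yields exact confidence regions. Over this class the estimates are locally asymptotically minimax, the first is exactly minimax, and $m+p$ runs do not permit uniform consistency.**

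***Index Terms*—Closed Loop System Identification, Unbiased Estimation, LTI Systems**

## I. Introduction

Models for control are often built from records of a system that was already being regulated. In such records the inputs react to earlier disturbances. A regression may then predict well while misrepresenting the effect of the input on the output.

Jones, Dahleh and Hosoi [1] ask how this bias can be removed by combining several runs, without knowing how stable the system is. They select or add runs so that the empirical input correlations cancel. One of their exact constructions uses on the order of $T^2$ new experiments. The other uses more than $T$ runs of length $T$ and assumes that the inputs are independent of the noise. This leaves open whether a few existing runs, collected under feedback, can give an estimate that is both unbiased and accurate.

The standard closed loop method is a long but truncated autoregression. Its asymptotic theory assumes a stable loop and summable coefficients [2], [3], and its finite sample theory ties the number of lags to a decay rate [4], [5]. The instrumental variable method of [6] allows unstable plants and unknown nonlinear controllers, but requires measured excitation and retains truncation terms. Restarting the system removes the need for stability in [7], which treats open loop inputs and uses a number of runs proportional to $T$.

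Even an autoregression of the correct order is biased in finite samples [8]. The bootstrap reduces the resulting bias of impulse responses without eliminating it [9]. Exact confidence regions are available in closed loop for symmetric noise when the model orders are known [10].

In this paper we keep every lag. The number of parameters is then a fixed fraction of the number of observations, and the regressors are endogenous. Nevertheless the estimator has an exact distribution theory, much like that of regression with a fixed design. For a single input, single output loop, three runs give exactly unbiased estimates with error of order $T^{-1/2}$. We require Gaussian noise, a start from rest, and a linear controller shared by the runs. The last requirement is stronger than in [1], where the feedback may change between runs.

Our tools are classical. Conditioning on the orbit of a group comes from the theory of invariant models [11], [12], the lower bounds use the Hunt–Stein idea [13], and inverting a bias operator is the idea behind the iterated bootstrap [14]. The contribution is their application to the group of causal filters and the resulting exact laws, which we have not found in earlier work.

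Section II introduces the model and section III describes the two sources of bias. Section IV gives the algorithm, its distribution, the bias correction and the lower bounds. Section V works out the case of three runs, and section VI concludes.

## II. Notation and Preliminaries

Signals and causal filters are matrix power series $F=\sum_k F_kz^k$ in the unit delay $z$, computed modulo $z^T$. A square series is *monic* if $F_0=I$. We write

$$\langle F,F'\rangle=\sum_{t<T}F_tF_t'^{\top},\qquad \|F\|_2^2=\operatorname{tr}\langle F,F\rangle,\qquad |F|_r=\sum_{k\le r}\|F_k\|,$$

where $\|\cdot\|$ is the operator norm. For a constant matrix, $\|\cdot\|_2$ is thus the Frobenius norm. The seminorm $|\cdot|_r$ is submultiplicative. The truncation $F^{[r]}=\sum_{k\le r}F_kz^k$ is called the *head* of $F$. Unless stated otherwise, $1\le r<T$.

We consider $N$ runs from rest of the loop

$$Y=GU+HE,\qquad U=KY+LV. \tag{1}$$

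Here $Y$ is $p\times N$ and $U$ is $m\times N$, with one column per run. The entries of the noise $E$ and the excitation $V$ are independent standard Gaussians. Only $Y$ and $U$ are observed.

The plant has a delay, $G_0=0$, and its Markov parameters are $G_1,G_2,\dots$. The matrices $H_0$ and $L_0$ are invertible. After rotating $E$ and $V$, we may take them lower triangular with positive diagonal. Otherwise $G,H,K,L$ are arbitrary and unknown. White measurement noise, as in [1], is the case of constant $H$.

Let $d=p+m$, and stack the signals as $X=(Y;U)$ and $W=(E;V)$. Then

$$X=\Psi W,\qquad \begin{bmatrix}I&-G\\-K&I\end{bmatrix}\Psi=\begin{bmatrix}H&0\\0&L\end{bmatrix}. \tag{2}$$

Let $\mathbb B$ be the group of $d\times d$ series whose constant term is lower triangular with positive diagonal. Equation (2) is a bijection between loops and elements $\Psi\in\mathbb B$. With blocks labelled $y$ and $u$, its inverse is

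$$G=\Psi_{yu}\Psi_{uu}^{-1},\quad K=\Psi_{uy}\Psi_{yy}^{-1},\quad H=\Psi_{yy}-G\Psi_{uy},\quad L=\Psi_{uu}-K\Psi_{yu}. \tag{3}$$

The monic closed loop response is $\Phi=\Psi\Psi_0^{-1}$ and the innovation covariance is $\Sigma=\Psi_0\Psi_0^\top$. We also set

$$J=L^{-1}KH,\qquad P=L^{-1}(I-KG),\qquad \nu_t=(N-d)t+d.$$

We use three standard facts. Let $S$ have the Wishart law $\mathcal W_d(\nu,I)$, and let $\Xi$ be a $d\times d$ standard Gaussian matrix.

- **Bartlett decomposition** [15]. The lower Cholesky factor $\operatorname{chol}(S)$ has independent entries. They are standard Gaussian below the diagonal, and the $i$th diagonal entry is $\chi_{\nu-i+1}$. Also $1/(S^{-1})_{ii}\sim\chi^2_{\nu-d+1}$, and $\mathbb ES^{-1}=I/(\nu-d-1)$ if $\nu>d+1$.
- **Singular values** [16]. Each of the events $\|\Xi\|>2\sqrt d+x$ and $\lambda_{\min}(S)^{1/2}<\sqrt\nu-\sqrt d-x$ has probability at most $e^{-x^2/2}$.
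- **Anderson's lemma** [17, Ch. 8]. Call $\ell\ge0$ *bowl shaped* if its sublevel sets are convex and symmetric. For a centered Gaussian $\xi$ and any $a$, $\mathbb E\ell(\xi+a)\ge\mathbb E\ell(\xi)$. Consequently the minimax risk for estimating a linear image $\Lambda\Delta$ from $\Delta+\xi$ is $\mathbb E\ell(\Lambda\xi)$. It is the limit of the Bayes risks under increasingly diffuse Gaussian priors.

## III. Motivation and Problem Formulation

Our goal is to estimate $G_1,\dots,G_r$ without information about the later coefficients of the loop. No fixed truncation order does this reliably.

For example, fix $s\ge1$ and take the scalar system $G=z^{s+1}$, $H=1$, $K=0$, $L=1+z^s/2$. Regress $y_t$ on $s$ lags of $y$ and $u$. In steady state $u_{t-1}$ is uncorrelated with the other regressors, has variance $5/4$, and has covariance $1/2$ with $y_t$. The estimate of $G_1=0$ therefore converges to $2/5$. This is omitted variable bias.

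### A. Error From Feedback

Using every lag removes the omitted variables, but creates another difficulty. The usual proof that least squares is unbiased conditions on the regressors. Here the regressors are the past responses, so conditioning on them fixes nearly all of the noise.

The usual martingale bounds do not settle the matter either. Their squared error scales with the ratio of regressors to observations, which is about $d/N$ and does not decrease with $T$. We will condition on the residuals instead.

## IV. Bias Removal Methods

We assume $N>d$, except in theorem IV.9(c). The mechanism is already visible for one scalar signal.

**Example IV.1.** *Take two runs of length three of scalar white noise. Rotate the runs so that the samples are $(a,0)$, $(b,c)$ and $(e,f)$. Then $a^2\sim\chi^2_2$, and $b,c,e,f$ are independent standard Gaussians. The filter $1+\alpha z+\beta z^2$ leaves the residuals*

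$$(a,0),\qquad (b+\alpha a,\ c),\qquad (e+\alpha b+\beta a,\ f+\alpha c).$$

*Least squares uses $\beta$ to cancel one entry and gives $\alpha=-(ab+cf)/(a^2+c^2)$. The residuals then depend only on $a$, $c$ and $af-cb$. Given these, $\alpha$ is exactly $\mathcal N(0,1/(a^2+c^2))$. The residual sum of squares is $a^2+c^2+(af-cb)^2/(a^2+c^2)\sim\chi^2_4$.*

### A. Bias Removal Algorithm

**Algorithm 1** Identification Using All Lags

- Find the monic $d\times d$ series $\hat A$ that minimizes $\|AX\|_2$;
- Form the residuals $R=\hat AX$ and their Gram matrix $S=\langle R,R\rangle$;
- Set $\hat\Phi=\hat A^{-1}$ and $\hat\Psi=\hat\Phi\operatorname{chol}(S/\nu_T)$;
- Return $\hat G=\hat\Psi_{yu}\hat\Psi_{uu}^{-1}=-\hat A_{yy}^{-1}\hat A_{yu}$.

The first step is ordinary least squares, and there is no tuning parameter. Let $\mathcal X$ be the set of $d\times N$ series with $\operatorname{rank}X_0=d$, which contains the data almost surely. Define

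$$\mathcal Q=\{Q\in\mathcal X:\ \langle Q,Q\rangle=I,\ \ \langle Q,z^jQ\rangle=0\text{ for all }j\ge1\}.$$

The autocorrelations of an element of $\mathcal Q$ cancel across runs, as in Golay's complementary sequences [18]. Cancellation of this kind is sought in [1] by choosing the runs. The next result shows that a filter always achieves it.

**Proposition IV.2.** *Every $X\in\mathcal X$ has a unique factorization $X=\Gamma Q$ with $\Gamma\in\mathbb B$ and $Q\in\mathcal Q$. It satisfies $\Gamma=\hat\Phi\operatorname{chol}(S)$ and $R=\Gamma_0Q$. For every $B\in\mathbb B$,*

$$\hat\Psi(BX)=B\hat\Psi(X),\qquad \hat\Phi(BX)=B\hat\Phi(X)B_0^{-1},\qquad R(BX)=B_0R(X). \tag{4}$$

*Proof.* The map $F\mapsto FX$ is injective, as the first nonzero coefficient of $F$ shows. Thus $\hat A$ is unique. A monic $A$ is the minimizer exactly when $\langle AX,FX\rangle=0$ for all $F$ with $F_0=0$. Right multiplication by $A$ permutes such $F$. The condition is therefore equivalent to $\langle AX,z^jAX\rangle=0$ for all $j\ge1$.

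Since $S\succeq X_0X_0^\top\succ0$, the stated formulas give a factorization. Conversely, if $X=\Gamma Q$, then $A=\Gamma_0\Gamma^{-1}$ satisfies the condition. Hence $A=\hat A$ and $\Gamma_0\Gamma_0^\top=S$, which proves uniqueness. Applying uniqueness to $BX=(B\Gamma)Q$ gives (4). □

By (2) and (4), it suffices to study the algorithm on white noise. We write $h=\hat\Phi(W)$.

**Theorem IV.3.** *For every loop (1), every $N>d$ and every $T$:*

*(a) $S\sim\mathcal W_d(\nu_T,\Sigma)$.*

*(b) Given the residuals, the coefficients of $\hat\Phi$ are jointly Gaussian with mean $\Phi$. More precisely, $\hat\Phi=\Psi h\Psi_0^{-1}$, and given $R(W)$ the density of $(h_1,\dots,h_{T-1})$ is proportional to*

$$\exp\left(-\tfrac12\|(h-I)R(W)\|_2^2\right). \tag{5}$$

*Proof.* We first express Lebesgue measure in the coordinates $(\Gamma,Q)$. By proposition IV.2, these coordinates are a homeomorphism from $\mathcal X$ onto $\mathbb B\times\mathcal Q$. Let $\gamma_i$ be the $i$th diagonal entry of $\Gamma_0$.

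Left multiplication by $B\in\mathbb B$ is block triangular in the coefficients of a series. On $\mathcal X$ its Jacobian is $(\det B_0)^{NT}$. Hence the measure $\mu=(\det\Gamma_0)^{-NT}dX$ is invariant.

On $\mathbb B$ its Jacobian is $(\det B_0)^{d(T-1)}\prod_i(B_0)_{ii}^{\,i}$, because row $i$ of the constant term has $i$ free entries. Hence

$$(\det\Gamma_0)^{-d(T-1)}\prod_i\gamma_i^{-i}\,d\Gamma$$

is a left Haar measure on $\mathbb B$.

For each relatively compact Borel set $C\subset\mathcal Q$, the measure $\mu(\cdot\times C)$ is left invariant and finite on compact sets. By uniqueness of Haar measure it is a multiple $\kappa(C)$ of the measure above, and $\kappa$ defines a measure on $\mathcal Q$. Since $NT-d(T-1)=\nu_T$, we obtain

$$dX=\prod_i\gamma_i^{\nu_T-i}\,d\Gamma\,\kappa(dQ).$$

The definition of $\mathcal Q$ gives $\|\Gamma Q\|_2^2=\|\Gamma_0\|_2^2+\|(\Gamma-\Gamma_0)Q\|_2^2$. The law of $W=\Gamma Q$ is therefore proportional to

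$$\left[\prod_i\gamma_i^{\nu_T-i}e^{-\|\Gamma_0\|_2^2/2}\,d\Gamma_0\right]\left[e^{-\|(\Gamma-\Gamma_0)Q\|_2^2/2}\,d\Gamma_1\cdots d\Gamma_{T-1}\,\kappa(dQ)\right].$$

The first factor is the Bartlett density, so $S(W)\sim\mathcal W_d(\nu_T,I)$.

Conditioning on $R(W)$ is the same as conditioning on $(\Gamma_0,Q)$. The change of variables $h=\Gamma\Gamma_0^{-1}$ is then linear, and $(\Gamma-\Gamma_0)Q=(h-I)R(W)$. This gives (5), which is a centered Gaussian density because $F\mapsto FR(W)$ is injective. Equation (4) transfers both conclusions to $X=\Psi W$. □

The Gaussian quantity is the impulse response $\hat A^{-1}$, although it is a nonlinear function of the regression coefficients.

### B. Consistency of the Bias Removal Algorithm

To bound the error we diagonalize (5). Let $A^{(t)}$, $R^{(t)}$ and $S^{(t)}$ be the filter, residuals and Gram matrix computed from the first $t$ samples of $W$. Theorem IV.3 applies to each $t$.

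**Lemma IV.4.** *For each $t\le T$ there are independent standard Gaussian $d\times d$ matrices $\Xi^{(t)}_1,\dots,\Xi^{(t)}_{t-1}$, independent of $R^{(t)}$, such that modulo $z^t$*

$$A^{(t)}=I-\sum_{l=1}^{t-1}z^l\,\Theta^{(t)}_lA^{(t-l)},\qquad \Theta^{(t)}_l=\Xi^{(t)}_l\big(S^{(t-l)}\big)^{-1/2}. \tag{6}$$

*Each $S^{(t-l)}$ is a function of $R^{(t)}$. Let $\omega$ be the maximum of $\|\Theta^{(t)}_l\|$ over $T-r\le t-l<t\le T$. Then for $1\le k\le r$,*

$$\|h_k\|\le\omega(1+2\omega)^{k-1},\qquad \|h_k-\Theta^{(T)}_k\|\le\omega\left((1+2\omega)^{k-1}-1\right). \tag{7}$$

*Proof.* Since the filters are monic, $I-A^{(t)}$ has a unique expansion $\sum_{l\ge1}z^l\Theta_lA^{(t-l)}$. Put $g=(A^{(t)})^{-1}$. Multiplying the expansion by $W$ gives

$$(g-I)R^{(t)}=W-R^{(t)}=\sum_{l\ge1}\Theta_l\,z^lR^{(t-l)}.$$

The series $z^lR^{(t-l)}$ are mutually orthogonal on the window of length $t$. Indeed, for $l<l'$ the normal equations of the window $t-l$ make $R^{(t-l)}$ orthogonal to $z^{l'-l}A^{(t-l')}W$. Hence

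$$\|(g-I)R^{(t)}\|_2^2=\sum_l\big\|\Theta_l\,(S^{(t-l)})^{1/2}\big\|_2^2.$$

By (4), $R^{(t-l)}$ is also the residual of the first $t-l$ samples of $R^{(t)}$, so it is a function of $R^{(t)}$. For fixed $R^{(t)}$, the map from $g-I$ to the matrices $\Theta_l(S^{(t-l)})^{1/2}$ is thus linear. It is injective by the last display, and hence bijective by counting dimensions. Now (5) shows that these matrices are conditionally independent standard Gaussians. This proves (6).

Comparing coefficients gives $A^{(t)}_k=-\sum_{l=1}^k\Theta_l^{(t)}A^{(t-l)}_{k-l}$. This recursion preserves $t-k$. For $k\ge1$ and $t-k\ge T-r$, induction on $k$ yields

$$\|A_k^{(t)}\|\le\omega(1+\omega)^{k-1},\qquad \|A_k^{(t)}+\Theta_k^{(t)}\|\le\omega\left((1+\omega)^{k-1}-1\right).$$

Up to order $r$, the series $I-A^{(T)}$ is therefore majorized coefficientwise by $a(z)=\omega z/(1-(1+\omega)z)$. It follows that $h-I=\sum_{j\ge1}(I-A^{(T)})^j$ is majorized by

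$$\frac{a}{1-a}=\frac{\omega z}{1-(1+2\omega)z}.$$

This is the first bound in (7). The terms with $j\ge2$ are majorized by $a/(1-a)-a$. Adding the bound on $A_k^{(T)}+\Theta_k^{(T)}$ gives the second. □

Write $\nu=\nu_{T-r}$. Every Gram matrix entering $\omega$ is Wishart with at least $\nu$ degrees of freedom. The inverse chi square law in section II shows that, for each finite $q$,

$$\|\omega\|_{L^q}\le C\nu^{-1/2}\quad\text{whenever }\nu\ge C, \tag{8}$$

where $C$ depends only on $q,d,r$.

**Theorem IV.5.** *Consider any loop (1) with $N>d$.*

*(a) Let $0<\delta<1$ and $b=2\sqrt d+\sqrt{2\log(2r^2/\delta)}$. If $\sqrt\nu\ge12rb(1+|J|_r)$, then with probability at least $1-\delta$,*

$$\max_{k\le r}\|\hat G_k-G_k\|\le\frac{2b\,|H|_r|P|_r}{\sqrt\nu}.$$

*(b) For fixed $N$ and $r$, as $T\to\infty$,*

$$\sqrt{\nu_T}\,(\hat G-G)^{[r]}\Rightarrow(H\Xi P)^{[r]},$$

*where $\Xi=\sum_{k=1}^r\Xi_kz^k$ has independent standard Gaussian $p\times m$ coefficients.*

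*Proof.* By (4), $\hat\Psi$ equals $\Psi h$ times a constant lower triangular matrix. That matrix cancels from the formula for $\hat G$, so $\hat G=(\Psi h)_{yu}(\Psi h)_{uu}^{-1}$. Equation (2) gives

$$(\Psi h)_{yu}-G(\Psi h)_{uu}=Hh_{yu},\qquad (\Psi h)_{uu}=P^{-1}(h_{uu}+Jh_{yu}).$$

Therefore

$$\hat G-G=Hh_{yu}(h_{uu}+Jh_{yu})^{-1}P. \tag{9}$$

The definition of $\omega$ involves at most $r^2$ Gaussian matrices and $r$ Wishart matrices. By a union bound, with probability at least $1-\delta$,

$$\omega\le\frac b{\sqrt\nu-b}\le\frac{12b}{11\sqrt\nu}\le\frac1{11r(1+|J|_r)}.$$

On this event (7) gives $\|h_k\|\le e^{2/11}\omega\le1.2\,\omega$ for $1\le k\le r$. Thus $|h_{uu}+Jh_{yu}-I|_r\le0.11$, and the inverse in (9) has seminorm at most $1/0.89$. Part (a) follows because $1.2\cdot(12/11)/0.89<2$.

For (b), the Wishart law gives $\sqrt{\nu_T}(S^{(T-k)})^{-1/2}\to I$ in every $L^q$. Together with (7) and (8), this shows that

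$$\sqrt{\nu_T}\,h_k-\Xi_k^{(T)}\to0\quad\text{in }L^2,\qquad 1\le k\le r. \tag{10}$$

Substitution in (9) completes the proof. □

No coefficient of the loop beyond lag $r$ appears in these bounds. Part (a) also tolerates departures from the model. Call a series $\Omega$ *predictable* if, for some ordering of the entries, each entry of $\Omega$ depends only on earlier entries of $W$ and on randomness independent of $W$.

**Corollary IV.5.1.** *Suppose that $X=\Psi(W+\Omega)$ with $\Omega$ predictable, and let $\mathcal E\ge0$. Replace $b$ by $2\sqrt d+\sqrt{2\mathcal E+2\log(2r^2/\delta^2)}$. Then theorem IV.5(a) holds with probability at least $1-\delta-\mathbb P(\|\Omega\|_2^2>\mathcal E)$.*

*Proof.* Set $\Omega$ to zero from the first entry at which its cumulative energy would exceed $\mathcal E$. This preserves predictability and changes nothing when $\|\Omega\|_2^2\le\mathcal E$.

Let $\Lambda=\exp(-\operatorname{tr}\langle\Omega,W\rangle-\|\Omega\|_2^2/2)$. Conditioning on one entry at a time shows that $W+\Omega$ is standard Gaussian under $\Lambda\,d\mathbb P$, and that $\mathbb E\Lambda^{-1}\le e^{\mathcal E}$. By Cauchy–Schwarz, for every Borel set $C$,

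$$\mathbb P(W+\Omega\in C)\le e^{\mathcal E/2}\,\mathbb P(W\in C)^{1/2}.$$

Apply theorem IV.5(a) with failure probability $\delta^2e^{-\mathcal E}$. □

In particular, one trajectory $x$ started from rest may be cut into $d+1$ pieces of length $T$. Let $A=\Psi^{-1}$, now as an infinite series. The piece that starts at time $s$ has the predictable perturbation $\Omega_t=-\sum_{j>t}A_jx_{s+t-j}$. Every finite stretch of $x$ has covariance at most $\|\Psi\|_{\mathcal H_\infty}^2I$, so

$$\mathbb E\|\Omega\|_2^2\le d\,\|\Psi\|_{\mathcal H_\infty}^2\sum_jj\|A_j\|_2^2.$$

When the right side is finite, algorithm 1 has error $O_{\mathbb P}(T^{-1/2})$ for fixed $r$ from a single trajectory, with no choice of order. The exact statements in this paper are not claimed for that setting.

### C. Bias Elimination

The plant is a ratio of blocks of $\Phi$, so $\hat G$ can retain a small bias. We now remove it.

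Call a function of $\Psi$ *regular* if it is a polynomial in the entries of $\Psi_0,\dots,\Psi_r$ and the reciprocals of the diagonal entries of $\Psi_0$. By (3), every entry of $G_k,H_k,K_k,L_k$ with $k\le r$ is regular.

**Theorem IV.6.** *For each regular $f$ there is a threshold $\nu_*$, depending only on $f,d,r$, with the following property. If $\nu=\nu_{T-r}\ge\nu_*$, there is a regular function $\tilde f$, determined by $f,N,T$, such that for every loop (1),*

$$\mathbb E\tilde f(\hat\Psi)=f(\Psi),\qquad \operatorname{Var}\tilde f(\hat\Psi)\le\frac C\nu,\qquad \mathbb E\big(\tilde f(\hat\Psi)-f(\hat\Psi)\big)^2\le\frac C{\nu^2}.$$

*The constant $C$ depends only on $f,d,r$ and, continuously, on the head of $\Psi$. In particular, there are exactly unbiased estimates $\tilde G_1,\dots,\tilde G_r$ with the limit law of theorem IV.5(b).*

*Proof.* Let $\Pi=\hat\Psi(W)=h\operatorname{chol}(S^{(T)}/\nu_T)$, so that $\hat\Psi=\Psi\Pi$. The law of $\Pi$ does not depend on the loop.

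Fix $q$ and let $\nu$ be large. By (7), (8) and the Bartlett decomposition, the entries of $(\Pi-I)^{[r]}$ are $O(\nu^{-1/2})$ in $L^q$, and the reciprocals of the diagonal entries of $\Pi_0$ are bounded in $L^q$. Theorem IV.3 gives $\mathbb E\Pi_k=0$ for $1\le k\le r$, and $\mathbb E\Pi_0=I+O(1/\nu)$.

Let $g$ be regular. Using $1/x=1-(x-1)+(x-1)^2/x$, we can write $g(\Pi)-g(I)$ as a term linear in $\Pi-I$ plus finitely many remainders. Each remainder is a product of two entries of $(\Pi-I)^{[r]}$ and a regular function. Hölder's inequality gives

$$\|g(\Pi)-g(I)\|_{L^2}=O(\nu^{-1/2}),\qquad \mathbb Eg(\Pi)=g(I)+O(1/\nu). \tag{11}$$

We may assume $f\ne0$. Consider the span of the functions $\Psi\mapsto f(\Psi B)$ for $B\in\mathbb B$. These are regular functions of bounded degree, since the diagonal entries of triangular matrices multiply. Their span is therefore finite dimensional, and it is closed under right translation. Arrange a basis in a vector $\mathbf f$ whose first component is $f$. Then

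$$\mathbf f(\Psi B)=\rho(B)\mathbf f(\Psi)$$

for a matrix $\rho(B)$ with $\rho(I)=I$. The entries of $\rho$ are regular, as we see by evaluating this identity at finitely many $\Psi$ whose vectors $\mathbf f(\Psi)$ form a basis.

Set $M=\mathbb E\rho(\Pi)$. By (11), $M=I+O(1/\nu)$, so $M$ is invertible for $\nu\ge\nu_*$. Moreover,

$$\mathbb E\,M^{-1}\mathbf f(\hat\Psi)=M^{-1}\,\mathbb E\rho(\Pi)\,\mathbf f(\Psi)=\mathbf f(\Psi).$$

Let $\tilde f$ be the first component of $M^{-1}\mathbf f$. The two error bounds follow by applying (11) to $(M^{-1}\rho(\Pi)-I)\mathbf f(\Psi)$ and $(M^{-1}-I)\rho(\Pi)\mathbf f(\Psi)$. □

The matrix $M$ is an expectation over white noise, so it can be tabulated before any data are seen. The same is true of the critical sets in the next result.

**Proposition IV.7.** *For a candidate plant $G'$, define*

$$\mathcal T(G')=\left[(\hat\Psi_{yy}-G'\hat\Psi_{uy})^{-1}(\hat\Psi_{yu}-G'\hat\Psi_{uu})\right]^{[r]}.$$

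*For every loop (1), $\mathcal T(G)=(\Pi_{yy}^{-1}\Pi_{yu})^{[r]}$. If $C$ has probability $1-\alpha$ under this known law, then $\{G':\mathcal T(G')\in C\}$ is a confidence region for $G_1,\dots,G_r$ with coverage exactly $1-\alpha$.*

*Proof.* Equation (2) gives $[I\ \ {-G}]\hat\Psi=H[\Pi_{yy}\ \ \Pi_{yu}]$, and $H$ cancels. The statistic depends on $G'$ only through its head. □

Two extensions follow directly. First, suppose that an unknown deterministic signal, such as the response to a common set point or initial state, is added to every run. Multiply $X$ on the right by an $N\times(N-1)$ matrix with orthonormal columns orthogonal to $(1,\dots,1)^\top$. This restores (2) with one run fewer. Second, if different controllers are used in different batches, each satisfying theorem IV.6, then any fixed weighted average of the batch estimates is exactly unbiased.

### D. Optimality

For $0\le r<T$, let $\mathbb D_r$ be the group of series equal to $I$ modulo $z^{r+1}$. Multiplication by an element of $\mathbb D_r$ leaves the head of a loop unchanged. We use the prior

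$$D^\lambda=I+\sum_{r<k<T}\lambda^kZ_kz^k,$$

where the $Z_k$ are independent standard Gaussian matrices.

**Lemma IV.8.** *Let $D^\lambda$ be independent of $W$, and let $D'\in\mathbb D_r$ be a measurable function of $W$. As $\lambda\to\infty$, the total variation distance between $(D^\lambda D',W)$ and $(D^\lambda,W)$ tends to zero.*

*Proof.* Condition on $W$ and substitute $z/\lambda$ for $z$. The conditional distance becomes that between $D^1(z)D'(z/\lambda)$ and $D^1(z)$. Right multiplication by $D'(z/\lambda)$ is an affine map of the coefficients that tends to the identity. Since the free coefficients of $D^1$ are a nondegenerate Gaussian vector, this distance tends to zero. Dominated convergence finishes the proof. □

**Theorem IV.9.** *The following bounds hold over all estimators $\check G$, biased or not.*

*(a) Fix $\Psi_0$ and suppose $(N-d)(T-1)\ge2$. With the supremum over all loops having this constant term,*

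$$\inf_{\check G}\sup\ \mathbb E\|\check G_1-G_1\|_2^2=\frac{\|H_0\|_2^2\,\|L_0^{-1}\|_2^2}{(N-d)(T-1)-1}.$$

*The estimate $\hat G_1$ is unbiased and has this risk at every such loop.*

*(b) Fix $N>d$, a head $\Psi^\circ$ and a neighborhood $\mathcal U$ of it. For every bounded, uniformly continuous, bowl shaped $\ell$,*

$$\liminf_{T\to\infty}\ \inf_{\check G}\sup_{\Psi^{[r]}\in\mathcal U}\mathbb E\,\ell\big(\sqrt{\nu_T}(\check G-G)^{[r]}\big)\ge\mathbb E\,\ell\big((H^\circ\Xi P^\circ)^{[r]}\big).$$

*(c) Suppose $N\le d$. Fix two heads whose plants are at distance $2a>0$ in $|\cdot|_r$. There is $c>0$, independent of $T$, such that every estimator has $\mathbb P(|\check G-G|_r\ge a)\ge c$ at some loop with one of these heads.*

*Proof.* (a) By (9), $\hat G_1-G_1=\xi$, where $\xi=H_0(h_1)_{yu}L_0^{-1}$. By (6), $h_1=\Xi_1^{(T)}(S^{(T-1)})^{-1/2}$. Unbiasedness and the stated risk follow from the mean of the inverse Wishart law.

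For the lower bound, take $r=0$ and $\Psi=\Psi_0D^\lambda$. Then $G_1=H_0(D_1^\lambda)_{yu}L_0^{-1}$. The data are $\Psi_0\bar DR(W)$, where $\bar D=D^\lambda h$ and $\bar D_1=D_1^\lambda+h_1$. The error of any estimator therefore has the form $\varphi(\bar D,R(W))+\xi$.

By lemma IV.8, we may treat $\bar D$ as independent of $W$ at a vanishing cost in total variation. Then $\xi$ is a centered Gaussian given $(\bar D,R(W))$. For each $s>0$, Anderson's lemma bounds the Bayes risk below by $\mathbb E\min(\|\xi\|_2^2,s)-o(1)$. Let $\lambda\to\infty$ and then $s\to\infty$.

(b) Let $F=I+\Delta/\sqrt{\nu_T}$, where $\Delta=\sum_{k=1}^r\Delta_kz^k$ ranges over a fixed finite set. Take $\Psi=\Psi^\circ D^\lambda F$. Its head does not depend on $D^\lambda$ and lies in $\mathcal U$ for large $T$. The calculation of (9), with $F$ in place of $h$, gives

$$\sqrt{\nu_T}(G-G^\circ)^{[r]}\to(H^\circ\Delta_{yu}P^\circ)^{[r]}.$$

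Put $B=(Fh)^{[r]}$ and $D'=FhB^{-1}\in\mathbb D_r$. The data are $\Psi^\circ D^\lambda D'BR(W)$. For each $T$, lemma IV.8 lets us choose $\lambda$ so that deleting $D'$ changes their law by at most $1/T$ for every $\Delta$ in the set. Up to this error, any estimator is a randomized function of $(B,R(W))$.

Given $R(W)$, the vector $\sqrt{\nu_T}(B-I)$ is Gaussian with mean $\Delta$. By (10), its conditional covariance tends to the identity in probability. The law of $R(W)$ does not involve $\Delta$. Up to a vanishing error in total variation, we therefore observe $\Delta$ plus standard Gaussian noise, together with independent randomness.

It follows that the limit inferior is at least the Bayes risk for estimating $(H^\circ\Delta_{yu}P^\circ)^{[r]}$ in this Gaussian model, under any finitely supported prior. For our losses the risk functions in that model are bounded and equicontinuous in $\Delta$. Such priors thus approximate the Gaussian priors of section II, and the claim follows.

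(c) For either head $\Psi^\circ$, take $\Psi=D^\lambda\Psi^\circ$ and put $X^\circ=\Psi^\circ W$. Since $N\le d$, the matrix $X_0^\circ$ has a left inverse almost surely. We can therefore solve $X^\circ=D'(X^\circ)^{[r]}$ for $D'\in\mathbb D_r$, one coefficient at a time. By lemma IV.8, the data are within $o(1)$ in total variation of $D^\lambda(X^\circ)^{[r]}$.

Under the two heads, $(X^\circ)^{[r]}$ has nondegenerate Gaussian laws that do not depend on $T$. Their total variation distance is some $\tau<1$. The two mixtures are thus at distance at most $\tau+o(1)$, and the two error probabilities of any test sum to at least $1-\tau-o(1)$. Applying this to the test that picks the nearer plant proves the claim with $c=(1-\tau)/4$. □

By (9), (10) and theorem IV.6, both $\hat G$ and $\tilde G$ attain the bound in (b) as $\mathcal U$ shrinks. The effective sample size is $(N-d)T$, so complete ignorance of the later coefficients costs $d$ runs. These lower bounds use arbitrarily large later coefficients and need not hold for classes with a decay constraint.

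## V. Exact Calculations for Three Runs

Since the distributions are explicit, we illustrate the results by calculation rather than simulation. Let $p=m=1$, $N=3$ and $T\ge4$. Let $S'$ be the residual Gram matrix from the first $T-1$ samples of the data, so that $S'\sim\mathcal W_2(T+1,\Sigma)$.

Theorem IV.9(a) gives

$$\mathbb E\hat G_1=G_1,\qquad \operatorname{Var}\hat G_1=\frac{H_0^2}{L_0^2(T-2)}.$$

By lemma IV.4, given $S'$ the error is $\mathcal N(0,H_0^2(S'^{-1})_{uu})$. Since $S'_{yy}/H_0^2\sim\chi^2_{T+1}$, we obtain the exact Student law

$$\frac{\hat G_1-G_1}{\sqrt{S'_{yy}(S'^{-1})_{uu}/(T+1)}}\sim t_{T+1}.$$

For the second parameter, expand (9) to order $z^2$. The terms linear in $h$ have mean zero. So does $(h_1)_{yu}(h_1)_{uu}$, because the rows of $h_1$ are conditionally independent. The remaining term is $-H_0P_0J_0(h_1)_{yu}^2$, and hence

$$\mathbb E\hat G_2-G_2=-\frac{K_0H_0^2}{L_0^2(T-2)}.$$

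By the Bartlett decomposition, $S'_{uy}$ and $(S'^{-1})_{uu}$ are independent. Their means are $(T+1)K_0H_0^2$ and $1/(L_0^2(T-2))$. Therefore

$$\hat G_2+\frac{S'_{uy}(S'^{-1})_{uu}}{T+1}$$

is exactly unbiased for $G_2$. These formulas hold for every loop of the form (1), including unstable loops and loops of infinite order.

## VI. Conclusion

For a linear Gaussian loop observed from rest, $m+p+1$ sufficiently long runs under the same unknown controller allow the leading Markov parameters to be estimated without bias at the rate $T^{-1/2}$. The method is least squares with all lags, followed by a correction that does not depend on the system. It has exact confidence regions and the best possible asymptotic constant over this class.

The exact results rely on the invariance of the model under causal filtering. It remains open whether a fixed number of runs gives the same guarantees when each run has its own controller, when the controller is nonlinear, or when the noise law is unknown and not Gaussian.

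## References

[1] D. Jones, M. A. Dahleh, and P. Hosoi, "Bias removal in system identification," manuscript.

[2] L. Ljung and B. Wahlberg, "Asymptotic properties of the least-squares method for estimating transfer functions and disturbance spectra," *Advances in Applied Probability*, vol. 24, 1992.

[3] Z. Liu, D. Wang, and B. Mu, "Asymptotic properties of least-squares estimators for ARX(∞) models under relaxed noise moment conditions," arXiv:2612.44537.

[4] B. Lee and A. Lamperski, "Non-asymptotic closed-loop system identification using autoregressive processes and Hankel model reduction," in *IEEE Conference on Decision and Control*, 2020.

[5] S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar, "Finite-time system identification and adaptive control in autoregressive exogenous systems," in *Learning for Dynamics and Control*, 2021.

[6] A. Al-Tawaha, M. Jin, and K. F. Aljanaideh, "Finite-time Markov-parameter identification of LTI systems using non-causal FIR models: A unified framework for stable and unstable systems," arXiv:2605.24393.

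[7] Y. Zheng and N. Li, "Non-asymptotic identification of linear dynamical systems using multiple trajectories," arXiv:2009.00739.

[8] L. Hurwicz, "Least-squares bias in time series," in *Statistical Inference in Dynamic Economic Models*. Wiley, 1950.

[9] L. Kilian, "Small-sample confidence intervals for impulse response functions," *Review of Economics and Statistics*, vol. 80, 1998.

[10] B. C. Csáji and E. Weyer, "Closed-loop applicability of the sign-perturbed sums method," in *IEEE Conference on Decision and Control*, 2015.

[11] D. A. S. Fraser, *The Structure of Inference*. Wiley, 1968.

[12] M. L. Eaton, *Group Invariance Applications in Statistics*. IMS, 1989.

[13] J. Kiefer, "Invariance, minimax sequential estimation, and continuous time processes," *Annals of Mathematical Statistics*, vol. 28, 1957.

[14] P. Hall and M. A. Martin, "On bootstrap resampling and iteration," *Biometrika*, vol. 75, 1988.

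[15] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[17] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[18] M. J. E. Golay, "Complementary series," *IRE Transactions on Information Theory*, vol. 7, 1961.
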